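# The Complexity of Equalizing Opportunities in Truthful Airport Slot Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ECATS mechanism of Dixit, Shakya, Jakhar and Nath allocates airport slots after multiplying each flight's bids by a weight attached to its city. The weights are meant to give all cities equal opportunities. We ask whether any weights do this, and whether they can be found. We measure a city's opportunity by the expected fraction of its flights that receive a slot. Valuations are positive and come from a finite list of scenarios, with independent multiplicative noise for each flight. We show that: (a) exactly equalizing weights always exist; (b) a randomized algorithm brings all opportunities within a factor $n^2+\varepsilon$ of each other for $n$ slots of any capacities, and within $3+\varepsilon$ for two slots of capacity one, in time polynomial in the input size, $1/\varepsilon$ and the inverse width of the noise; and (c) reaching any fixed factor below $3$ is PPAD-hard, even for two slots of capacity one, one flight per city and no congestion cost. Hence $3$ is the exact computational threshold for two slots of capacity one. If the number of slots is unbounded, the hardness also holds for valuations that are independent across flights.

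**Keywords:** airport slot allocation, affine maximizer, equal opportunity, equalizing multipliers, PPAD.

## 1 Introduction

Flights to remote cities tend to lose slot auctions to flights on trunk routes. Dixit et al. (2021) respond with the Egalitarian and Congestion Aware Truthful Slot allocation mechanism (ECATS). It multiplies each valuation by a *remote city opportunity factor*, maximizes weighted value minus congestion cost, and charges weighted VCG payments. The stated purpose of the factors is to equalize the opportunities of the cities. They are set by a formula in population and social progress, and their effect is studied by experiment. Su et al. (2024) use a similar design for vertiports and leave the analysis of the weights for future work.

ECATS is truthful for any positive weights fixed before the bidding. A planner with historical data could therefore replace the formula by weights tuned to their purpose. *Are there weights under which all cities have the same fraction of their flights scheduled in expectation, and can the planner find them?*

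The closest known result concerns a single item. Bai and Gölz (2022) show that independent random valuations can be scaled so that every agent is equally likely to have the highest scaled value. They approximate these *equalizing multipliers* to any accuracy in polynomial time, given bounded densities and an oracle for the winning probabilities. Their algorithm relies on the fact that raising one multiplier never helps another agent. This fails with two slots. A flight whose weight rises may move to a better slot and leave its old one to a third city.

Scaled valuations also arise in market equilibria. Braverman (2021) obtains Hylland–Zeckhauser equilibria by running VCG on scaled utilities. These equilibria are PPAD-hard to approximate with inverse polynomial error (Chen et al., 2022), and with constant error under the PCP-for-PPAD conjecture (see Panageas et al., 2026). Pacing multipliers are PPAD-hard to compute in second-price auctions (Chen, Kroer and Kumar, 2021; Liu, 2026), as are autobidding multipliers in VCG auctions (arXiv:2612.45003). In those problems the multipliers must satisfy conditions on spending. Our condition involves only who is served, and we know of no earlier result on its complexity with more than one slot.

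### Our Contributions

All results are for the prior of Section 2: a finite list of positive valuation matrices, with an independent random load factor for each flight.

- Exactly equalizing weights exist at every positive traffic level between the congestion-free capacity and the full capacity (Theorem 1).
- A randomized algorithm equalizes opportunities within a factor $n^2+\varepsilon$ for $n$ slots, whatever the capacities, the congestion cost and the number of cities. For two slots of capacity one the factor is $3+\varepsilon$. The running time is polynomial in the input size, $1/\varepsilon$ and the inverse range of the load factors (Theorem 2 and Corollary 1).
- Every fixed factor below $3$ is PPAD-hard for two slots of capacity one, one flight per city and no congestion cost (Theorem 3). A second slot therefore moves the threshold from $1$ to $3$.
- The same hardness holds for valuations that are independent across flights, when there are many slots and many flights per city (Theorem 4).

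Section 2 gives the model and Section 3 the algorithm. Section 4 contains the results, and Section 5 concludes.

## 2 The Model

There is a set $M$ of $m$ flights, also called *movements*, and a set $S=\{1,\dots,n\}$ of slots. Slot $j$ has integer capacity $C_j\ge 1$. Slots are scarce: $C=\sum_j C_j<m$. The movements are partitioned among $k$ cities. City $c$ has the set $M_c$ of $m_c\ge1$ movements, and $c(i)$ is the city of movement $i$.

Movement $i$ has value $v_{ij}>0$ for slot $j$. Given weights $\rho\in\mathbb R^k_{>0}$, we call $\rho_{c(i)}v_{ij}$ its *bid* for $j$. ECATS gives each movement at most one slot, respects the capacities, and maximizes

$$\sum_{i\in M}\sum_{j\in S}\rho_{c(i)}v_{ij}x_{ij}-g\sum_{j\in S}\Big(\sum_{i\in M}x_{ij}-(1-\lambda)C_j\Big)^+,\qquad x_{ij}\in\{0,1\}. \tag{1}$$

Here $g\ge0$ is the unit congestion cost and $\lambda\in[0,1]$ is the congestion-prone share of capacity. A movement that gets a slot is *served*.

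It is convenient to split slot $j$ into $C_j$ *seats*. The cost of its $h$-th seat is the increase in congestion cost when its load goes from $h-1$ to $h$. These costs are nondecreasing in $h$ and lie in $[0,g]$. So (1) is a maximum-weight matching problem between movements and seats, where an edge is worth the bid minus the seat cost. Let $F$ be the number of seats of cost zero. A *two-seat airport* has $n=2$ and $C_1=C_2=1$.

### 2.1 The Prior

Dixit et al. estimate valuations as the product of fare, aircraft size and load factor. Our prior has a similar form. The input contains positive rational $m\times n$ matrices $V^1,\dots,V^D$, called *days*, and a number $\eta\in(0,1/2]$. A day $V$ is drawn uniformly from the list. Each movement independently draws a *load factor* $\xi_i$, uniform on $[1-\eta,1]$, and $v_{ij}=\xi_iV_{ij}$. For $D=1$ the valuations of different movements are independent.

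Let $\underline v$ and $\overline v$ be the smallest and largest possible values, and let $\Lambda=\overline v/\underline v$.

The planner chooses $\rho$ from the prior alone. As in Dixit et al., each movement is a separate agent, so ECATS stays dominant strategy truthful and individually rational (their Theorems 1 and 2). We do not normalize $\rho$. Its scale relative to $g$ controls the amount of traffic.

### 2.2 Desirable Properties

Dixit et al. do not define opportunity formally. We use the following definition.

**Definition 1 (Opportunity).** The *opportunity* $r_c(\rho)$ of city $c$ is the expected fraction of $M_c$ that ECATS serves under the weights $\rho$.

**Definition 2 (Egalitarian weights).** For $\kappa\ge1$, the weights $\rho$ are *$\kappa$-egalitarian* if $0<\max_c r_c(\rho)\le\kappa\min_c r_c(\rho)$.

A traffic level $\theta>0$ is *admissible* if $F\le\theta m\le C$. The level $C/m$ is always admissible. The next lemma, proved in the appendix, shows in particular that $r_c$ does not depend on tie-breaking.

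**Lemma 1.** *Fix $\rho$.*

*(a) Almost surely, all optimal allocations serve the same movements, and different movements make different bids for each slot.*

*(b) If an optimal allocation puts $i$ in slot $j$, it serves every movement that bids more than $i$ for $j$. Hence $\rho_c>\Lambda\rho_d$ implies $r_c(\rho)\ge r_d(\rho)$.*

*(c) Multiplying one weight by $1+\tau$, where $\tau>0$, changes each opportunity by at most $m\tau/\eta$. In particular, each $r_c$ is continuous.*

The following example shows the source of the difficulty. Take a two-seat airport with $g=0$ and three movements with values $(10,9)$, $(8,0.01)$ and $(0.01,1)$. Give them weights $\rho_1\ge1$, $1$ and $1$. If $\rho_1<7$, the first movement takes slot 2 and the second is served. If $\rho_1>7$, the first takes slot 1 and the third is served. The first weight decides between the other two cities and has no effect on whether its own city is served.

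## 3 The Proposed Algorithm

The algorithm keeps an interval $[\ell_c,u_c]$ for each weight and shrinks the box $[\ell,u]$ to a point. It lowers $u_c$ only if city $c$ gets enough at weight $u_c$, wherever the other weights lie in the box. It raises $\ell_c$ only if $c$ cannot get too much at weight $\ell_c$. The main work is to show that one of these moves is always available.

The inputs include an admissible level $\theta$ and an accuracy $\delta\in(0,1)$. Put $\beta=3/2$ for a two-seat airport and $\beta=n$ otherwise.

**Grid and sample.** Let $\tau=\delta\eta/(2m)$, and let $L$ be the least integer with $(1+\tau)^L>\Lambda$. Weights lie on the grid $w_h=w_0(1+\tau)^h$, $0\le h\le G$. Choose $w_0$ and $G>4L$ so that $w_{3L}\overline v$ is below every positive seat cost and $w_{G-L}\underline v>g$. We can take $G=O(\text{input size}/\tau)$. Draw $O\big(\delta^{-2}(k\log G+\log(k/\delta))\big)$ valuation profiles from the prior, once and for all.

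**Two sets of movements.** A city and its movements are *active* if $\ell_c<u_c$. For each sampled profile we compute sets $Z$ and $Y$ of active movements.

Replace each active movement $i$ by $n$ *clones* $(i,j)$, where $(i,j)$ can take only a seat of slot $j$ and has value $v_{ij}$ for it. Leave the other movements unchanged. Compute an optimal matching $\nu$ of this *cloned market* under the weights $u$, with a fixed tie-breaking rule. Let $t$ be the number of matched clones, and let $Z$ be the set of movements with at least one matched clone.

For each slot $j$, rank the active movements by their lowest bids $b_{ij}=\ell_{c(i)}v_{ij}$. Let $Y$ consist of the movements that are among the top $t$ for some slot.

We make one adjustment in a two-seat airport when this gives $|Y|=4$. Let $i_1,i_2$ be the top two for slot 1, and $i_3,i_4$ the top two for slot 2, in order. Number the slots so that $b_{i_21}\ge b_{i_42}$, and delete $i_2$ from $Y$.

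**Moves.** For an active city $c$, let $z_c$ and $y_c$ be the sample averages of $|Z\cap M_c|/m_c$ and $|Y\cap M_c|/m_c$. They are recomputed after every move.

- A *down move* lowers $u_c$ by one grid step. It is allowed if $z_c\ge\theta/n$.
- An *up move* raises $\ell_c$ by one grid step. It is allowed if $y_c\le\beta\theta$.

Start with $\ell_c=w_0$ and $u_c=w_G$ for all $c$, and run three stages.

1. While $\max_c u_c>w_{3L}$ and a down move is allowed, make an allowed down move with the largest $u_c$.
2. While $\min_c\ell_c=w_0$, make an allowed up move with the smallest $\ell_c$.
3. Make arbitrary allowed moves until $\ell=u$, and output this vector.

The first two stages ensure that every city makes a move of each kind.

## 4 Theoretical Results

We begin with existence. The proofs of Theorems 1 and 4 are in the appendix.

**Theorem 1.** *For every instance of Section 2 and every admissible level $\theta$, there are weights $\rho$ with $r_c(\rho)=\theta$ for all $c$.*

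So $\kappa$-egalitarian weights exist for every $\kappa\ge1$, and only their computation is in question. In the next theorem, an arithmetic operation or a draw of a uniform random number counts as one step.

**Theorem 2.** *Let $\theta$ be admissible. The algorithm runs in time polynomial in the input size, $1/\delta$ and $1/\eta$. With probability at least $1-\delta$, its output satisfies*

$$\theta/n-\delta\ \le\ r_c(\rho)\ \le\ \beta\theta+\delta\qquad\text{for all }c,$$

*where $\beta=3/2$ for a two-seat airport and $\beta=n$ otherwise.*

*Proof.* Almost surely, the conclusion of Lemma 1(a) holds for every sampled profile at each of the finitely many grid points. We assume this and first establish the properties of $Z$ and $Y$.

**Lemma 2.** *Fix a sampled profile, a box $[\ell,u]$ and a grid point $\rho$ in the box.*

*(a) If $i\in Z$ and $\rho_{c(i)}=u_{c(i)}$, then $i$ is served at $\rho$.*

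*(b) At most $t$ active movements are served at $\rho$.*

*(c) If an active movement $i$ is served at $\rho$ and $\rho_{c(i)}=\ell_{c(i)}$, then $i\in Y$.*

*(d) We have $t\le n|Z|$ and $|Y|\le n\beta|Z|$. If $t\le F$, then $|Y|\le\beta F$.*

*(e) For active cities $c$ and $d$, $u_c>\Lambda u_d$ implies $z_c\ge z_d$, and $\ell_c>\Lambda\ell_d$ implies $y_c\ge y_d$.*

*Proof.* Let $\mu$ be an optimal allocation at $\rho$. View it as a matching in the cloned market, by identifying an active movement $i$ in slot $j$ with its clone $(i,j)$. A matching in that market is a true allocation exactly when it uses at most one clone of each movement.

Write $W_\rho$ and $W_u$ for the value of a matching under the two weight vectors. Then $W_u-W_\rho$ is the sum, over matched clones, of the nonnegative *markups* $(u_{c(i)}-\rho_{c(i)})v_{ij}$.

Let $\pi$ be a path component of the symmetric difference $\mu\triangle\nu$. We claim that the following two conditions cannot both hold:

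- $\mu\triangle\pi$ is a true allocation whose served set differs from that of $\mu$;
- every clone matched by $\mu\triangle\pi$ but not by $\mu$ has zero markup.

Indeed, they would give

$$W_u(\nu\triangle\pi)-W_u(\nu)=W_u(\mu)-W_u(\mu\triangle\pi)\ \ge\ W_\rho(\mu)-W_\rho(\mu\triangle\pi)>0.$$

The weak inequality uses the second condition, and the strict one uses the first condition and Lemma 1(a). This contradicts the optimality of $\nu$.

(a) Suppose that $\nu$ matches $(i,j)$ and $\mu$ does not serve $i$. Let $\pi$ be the path ending at $(i,j)$. Then $\mu\triangle\pi$ matches $(i,j)$ and a subset of the clones matched by $\mu$. It is a true allocation that serves $i$, and $(i,j)$ has zero markup. This contradicts the claim.

(b) Suppose that $\mu$ matches more clones than $\nu$. Then some path $\pi$ has one end at a clone matched only by $\mu$, and its other end is not a clone. The matching $\mu\triangle\pi$ loses this clone and gains none. This again contradicts the claim.

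(c) Let $i$ be in slot $j$. Every active movement ranked above $i$ for $j$ outbids it at $\rho$, and is served by Lemma 1(b). By (b), $i$ is among the top $t$ for $j$.

It remains to exclude $i=i_2$ in the adjusted case. Since $i_2$ is not among the top two for slot 2, it would be in slot 1. Then $i_1$ is in slot 2. As $i_1$ ranks below $i_4$ for slot 2,

$$b_{i_11}-b_{i_12}>b_{i_21}-b_{i_42}\ge0.$$

The left side is positive, so the difference between the two bids of $i_1$ is at least as large at $\rho$. Drop $i_2$, move $i_1$ to slot 1, and give slot 2 to $i_3$. The congestion cost is unchanged, and the objective rises by more than

$$(b_{i_21}-b_{i_42})-b_{i_21}+b_{i_32}=b_{i_32}-b_{i_42}>0.$$

This contradicts the optimality of $\mu$.

(d) Each movement has $n$ clones, so $t\le n|Z|$. Also $|Y|\le nt$, which settles the case $\beta=n$. In a two-seat airport, $|Y|\le3$ and $F\in\{0,2\}$. Moreover, $Y$ is empty if $t=0$, and $|Z|\ge1$ otherwise. Both bounds follow.

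(e) Let $u_c>\Lambda u_d$. If $\nu$ matches a clone of city $d$ in slot $j$, it matches every clone of city $c$ for that slot, since these bid more. So $M_c\subseteq Z$ whenever $Z$ meets $M_d$, and averaging gives $z_c\ge z_d$. The same argument applies to $Y$, which is a union of initial segments of the rankings. ∎

We now check that the algorithm can carry out all three stages. First,

$$\text{if some city is active and no down move is allowed, then an up move is allowed.} \tag{2}$$

Otherwise $y_c>\beta\theta>n\beta z_c$ for every active $c$. Multiplying by $m_c$ and summing contradicts Lemma 2(d).

*Stage 1.* By Lemma 2(e), the chosen city is fewer than $L$ steps below the largest upper end. So the upper ends stay within $L$ steps of each other. They all stay at least $w_{2L}$, and all cities stay active.

While some $u_c$ equals $w_G$, every upper end is at least $w_{G-L}$. All clones then bid more than $g$, so $t=C$. Hence $|Z|\ge C/n\ge\theta m/n$ for every profile, and a down move is allowed. It follows that every city makes a down move in this stage.

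*Stage 2.* By Lemma 2(e), the chosen city has $\ell_c<w_L$. So all lower ends stay at most $w_L$, and all cities stay active. The cloned market therefore does not change during this stage.

If Stage 1 ended because no down move was allowed, this remains so, and (2) supplies an up move. Otherwise all upper ends are at most $w_{3L}$, so clones take only seats of cost zero and $t\le F$. Then $|Y|\le\beta F\le\beta\theta m$ for every profile, and again an up move is allowed. Thus every city makes an up move in this stage.

*Stage 3.* A move is always available by (2).

There are $kG$ moves in all, and each needs one matching computation per sampled profile. This gives the running time.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical opportunity is within $\delta/2$ of the true one at all $(G+1)^k$ grid points. Assume this, let $\rho$ be the output, and fix $c$. Let $\rho'$ be $\rho$ with coordinate $c$ raised by one step.

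Just before the last down move of $c$, the point $\rho'$ was in the box and $\rho'_c=u_c$. By Lemma 2(a), the empirical opportunity of $c$ at $\rho'$ is at least $\theta/n$. So $r_c(\rho')\ge\theta/n-\delta/2$, and Lemma 1(c) gives $r_c(\rho)\ge\theta/n-\delta$. The upper bound follows in the same way from the last up move of $c$ and Lemma 2(c). ∎

For a two-seat airport, the guaranteed interval is essentially $[\theta/2,\,3\theta/2]$. The next result shows that its ratio is the best possible, unless PPAD has randomized polynomial-time algorithms. We reduce from the following problem.

**Definition 3 (Pure-Circuit; Deligkas et al., 2022).** An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following conditions.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
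- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). We may assume that each node is an input of at most one gate, because a node that is used several times can be copied through a tree of PURIFY gates.

**Theorem 3.** *Fix $\kappa\in[1,3)$ and $\eta\in(0,1/2]$. Finding $\kappa$-egalitarian weights is PPAD-hard, even for two-seat airports with $g=0$ and one movement per city.*

The idea comes from the example in Section 2. If all opportunities lie in $[a,\kappa a]$, an outside change of more than $(\kappa-1)a$ forces a city to change its weight. A city can spend almost $a$ of its own opportunity in the role of the first movement, and it then affects two other cities by that amount each. Storing each bit together with its negation makes both effects useful. Signals are then amplified whenever $2>\kappa-1$. Since $a$ is not known in advance, we build one copy of the circuit for each approximate value of $a$.

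*Proof.* Choose positive integers $p$, $T$ and $J$, depending only on $\kappa$, such that

$$\kappa':=1+\frac{2p}{p+1}>\kappa,\qquad \Big(1+\frac1p\Big)^T\ge84,\qquad \kappa'\Big(1-\frac3J\Big)>\kappa.$$

For $0\le q\le T$, put $s_q=p^{T-q}(p+1)^q$ and $U_q=1000^{T+1-q}$. Put $\omega=1/(2U_0)$ and $\sigma=\omega/(10U_0)$.

*Cities.* There is one copy of the circuit for each $B\in\{1/J,2/J,\dots,1\}$. In each copy, a node has layers $0,\dots,T$ of *circuit cities*.

- Layer $0$ has $4s_0$ cities. They are all *positive* if the node is the output of a NOR gate, and all *negative* otherwise.
- Layer $q\ge1$ has $s_q$ pairs, each consisting of a positive and a negative city.

For a city $c$ in layer $q$ of copy $B$, write $U(c)=U_q$. Put $B_c=B/2$ if $q=0$, and $B_c=B$ otherwise. Let $k'$ be the total number of circuit cities. Add $9k'$ further cities, called *hubs*. Every city has one movement.

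*Days.* We give the days masses that sum to $5k'$, and draw a day with probability proportional to its mass.

There is one *filler day*. On it, each hub has row $(1,1)$ and each circuit city $c$ has row $(1/U(c),1/U(c))$.

All other days are *switches*. A switch has a parameter $H\in\{8,40\}$ and a circuit city called its *mover*. It may also have a *rival* and a *beneficiary*. Its matrix is as follows.

| City | Slot 1 | Slot 2 |
|---|---|---|
| mover | $10$ | $9$ |
| each hub | $H$ | $\omega$ |
| rival | $H$ | $\sigma$ |
| beneficiary | $\sigma$ | $\omega$ |
| any other city | $\sigma$ | $\sigma$ |

Copy $B$ has three kinds of switches.

1. *Amplifier switches.* For each city $c$ in a layer $q<T$, and each pair in layer $q+1$ of the same node, there is a switch with mover $c$, parameter $8$ and mass $B_c/s_{q+1}$. The member of the pair with the same sign as $c$ is the rival, and the other is the beneficiary.

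2. *Gate switches.* A *link* $(x,y,H,f)$ from node $x$ to node $y$ has one switch for each positive city $c$ in layer $T$ of $x$ and each city $e$ in layer $0$ of $y$. This switch has mover $c$, beneficiary $e$, no rival, parameter $H$ and mass $fB/s_T$.
   - A NOR gate with inputs $x,x'$ and output $y$ gets the links $(x,y,8,3)$ and $(x',y,8,3)$.
   - A PURIFY gate with input $x$ and outputs $y,y'$ gets the links $(x,y,8,18)$ and $(x,y',40,3)$.

3. *Idle switches.* So far, a city in layer $T$ is the mover of mass at most $21\cdot4s_0B/s_T\le B$. We bring this up to $B$ with a switch that has parameter $8$, no rival and no beneficiary.

Each circuit city $c$ is now the mover of mass exactly $B_c\le1$. The filler day gets the remaining mass, which is at least $4k'$. All masses have a common denominator that depends only on $\kappa$. By repeating days, we obtain a uniform distribution on $O(k')$ days. This completes the construction, which takes polynomial time.

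*Decoding the weights.* Let $\rho$ be $\kappa$-egalitarian. Since $g=0$, we may rescale it so that the largest hub weight is $1$.

Put $N_c=5k'r_c(\rho)$, the expected mass of the days on which $c$ is served. Both seats are always filled and there are $10k'$ cities, so the average of the $N_c$ is $1$. Hence $a=\min_cN_c$ satisfies

$$1/3<a\le1,\qquad a\le N_c\le\kappa a<3\quad\text{for all }c. \tag{3}$$

Recall that all load factors lie in $[1/2,1]$.

**Claim 1.** *Every circuit city has $\rho_c\le2U(c)$, and at least two hubs have weight at least $1/2$.*

*Proof.* If $\rho_c>2U(c)$, then $c$ outbids every hub for both slots on the filler day. By Lemma 1(b), some circuit city is always served on that day. The $N_c$ of the circuit cities then sum to at least $4k'$, contradicting (3).

If only one hub has weight at least $1/2$, it outbids all other hubs on the filler day. So this hub or a circuit city is always served on that day. By (3), $4k'\le3(k'+1)$, which is false since $k'\ge4$. ∎

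On every day and for each slot, two hubs therefore bid at least a quarter of the hubs' matrix entry. By Lemma 1(b), a circuit city that bids less than this cannot get that slot. This has three consequences.

- (i) No city gets a slot for which its entry is $\sigma$, since $2U_0\sigma<\omega/4$.
- (ii) A circuit city with $\rho_c<U(c)/4$ is not served on the filler day.
- (iii) A circuit city with $\rho_c<1/4$ is not served as a rival or as a beneficiary.

Let $B$ be the largest multiple of $1/J$ strictly below $a$. Then $B\ge a-1/J>a(1-3/J)>0$, so

$$B<a\qquad\text{and}\qquad\kappa'B>\kappa a. \tag{4}$$

From now on we consider only copy $B$. All its cities have $\rho_c\ge1/4$, because otherwise (i)–(iii) give $N_c\le B_c<a$. Call a city *high* if $\rho_c\ge U(c)/4$, and *low* if $\rho_c\le2$. No city is both.

**Claim 2.** *In a switch of copy $B$, the following hold for all load factors. The mover $c$ is served. It takes slot 1 if it is high, and slot 2 if it is low. In a gate switch, it also takes slot 1 if $H=8$ and $\rho_c>16$, and slot 2 if $H=40$ and $\rho_c\le16$.*

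*Proof.* Let $P_j$ be the highest bid for slot $j$ among the other cities. Then $P_2\le2U_0\omega=1$ and $P_1\ge H/2$. The mover bids at least $9/8$ for slot 2, so it is served by Lemma 1(b). It takes slot 1 if $\xi_c\rho_c+P_2>P_1$, and slot 2 if the reverse strict inequality holds.

If $c$ is low, then $\xi_c\rho_c+P_2\le3<4\le P_1$. If $\rho_c\le16$ and $H=40$, then $\xi_c\rho_c+P_2\le17<20\le P_1$.

If $c$ is high and lies in layer $q$, then $\xi_c\rho_c\ge U_q/8\ge125$. In an amplifier switch, $P_1\le16U_{q+1}<U_q/8$. In any other switch, $P_1\le H\le40$. Finally, in a gate switch with $H=8$ and $\rho_c>16$, we have $\xi_c\rho_c>8\ge P_1$. ∎

If the mover takes slot 1 for all load factors, call the switch *open* for its beneficiary and *closed* for its rival. If the mover always takes slot 2, call the switch open for its rival and closed for its beneficiary. The *incoming* switches of a city are those in which it is the rival or the beneficiary.

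**Claim 3.** *If the incoming switches of $c$ that are not closed for it have mass at most $B-B_c$, then $c$ is high. If those that are open for it have mass at least $\kappa'B-B_c$, then $c$ is low.*

*Proof.* By (i), $c$ is not served in a switch that is closed for it, or in one where it has no role. In the first case, if $c$ were not high, (ii) would give $N_c\le B<a$.

If $\rho_c>2$, then in each switch that is open for $c$, it outbids all remaining cities for the slot that the mover leaves. It is also served whenever it is the mover. In the second case this would give $N_c\ge\kappa'B>\kappa a$, by (4). Both conclusions contradict (3). ∎

Say that a layer *carries* $1$ if its positive cities are high and its negative cities are low. It carries $0$ if its positive cities are low and its negative cities are high. Give each node the bit that its layer $0$ carries, or $\bot$ if there is none.

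Bits pass through the layers. Each city in layer $q+1$ has incoming mass

$$2s_qB/s_{q+1}=(\kappa'-1)B.$$

Suppose that layer $q$ carries $1$. By Claim 2, its positive movers take slot 1 and its negative movers take slot 2. In both cases, the switch is closed for the positive member of the pair and open for the negative member. By Claim 3, layer $q+1$ carries $1$. The case of $0$ is symmetric. So if a node has a value in $\{0,1\}$, its layer $T$ carries that value.

*NOR gates.* Layer $0$ of the output is positive. If both inputs are $0$, all incoming switches of its cities are closed. These cities are high, and the output is $1$. If some input is $1$, each of them has open mass at least $3B>\kappa'B$. They are low, and the output is $0$.

*PURIFY gates.* Layer $0$ of each output is negative. If the input is $0$, all incoming switches of these layers are closed, so both outputs are $0$. If the input is $1$, each city in these layers has open mass at least $3B$, so both outputs are $1$.

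For an arbitrary input, let $\varphi$ be the fraction of the positive cities in its layer $T$ whose weight exceeds $16$.

- If $\varphi\ge1/6$, each city in layer $0$ of $y$ has open mass at least $18\varphi B\ge3B$. So $y$ has value $1$.
- If $\varphi<1/6$, then for each city $c$ in layer $0$ of $y'$, the incoming switches that are not closed have mass at most $3\varphi B<B/2=B-B_c$. So $y'$ has value $0$.

All gates are satisfied. The solution can be recovered from $\rho$ without computing $a$, by decoding each of the $J$ copies and checking the gates. ∎

The day drawn in this construction correlates the valuations of different movements. With more slots, no correlation is needed.

**Theorem 4.** *Fix $\kappa\in[1,3)$ and $\eta\in(0,1/2]$. If the number of slots and the number of movements per city are unrestricted, finding $\kappa$-egalitarian weights is PPAD-hard even for $D=1$, $g=0$ and unit capacities.*

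Take $\theta=C/m$ in Theorem 2, with $\delta$ a small constant multiple of $\varepsilon\theta/n^3$. Together with Theorem 3, this gives the following.

**Corollary 1.** *Fix $\eta\in(0,1/2]$. For $\varepsilon\in(0,1)$, one can find $(n^2+\varepsilon)$-egalitarian weights in randomized time polynomial in the input size and $1/\varepsilon$. For two-seat airports, finding $\kappa$-egalitarian weights takes randomized polynomial time for every fixed $\kappa>3$, and is PPAD-hard for every fixed $\kappa\in[1,3)$.*

## 5 Conclusions

Under our prior, the weights of ECATS can always give cities equal opportunities. With one slot, such weights can be approximated to any accuracy. With two seats, the threshold for efficient computation is a factor of $3$.

The hardness also limits a planner who adjusts the weights from season to season. Unless PPAD has randomized polynomial-time algorithms, no efficiently computable update rule always reaches a fixed factor below $3$ in polynomially many rounds.

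The obstacle is the multiplicative form of the weights. Suppose instead that (1) gave each city an additive credit per served movement. The expected optimum would be a convex function of the credits, with partial derivatives $m_cr_c$. By the standard Lagrangian argument, equalizing opportunities would then be a convex minimization problem.

### Limitations and Future Research Directions

For $n\ge2$, our bounds match only for two-seat airports, and the case $\kappa=3$ is left open there. In general the threshold lies between $3$ and $n^2$. We do not know whether a factor independent of $n$ can be reached in polynomial time. The complexity for independent valuations and a fixed number $n\ge2$ of slots is also open.

Theorems 1 and 2 use positive valuations, so they do not cover flights that are unable to use some slots. Finally, our results concern the worst case. We have not tested whether equalizing weights are easy to find on real airport data.

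## Appendix

Several standard ideas are used in our proofs. Lemma 1(b,c), the geometric grid and the fixed-point approach to existence adapt the single-item arguments of Bai and Gölz (2022). The path exchange in Lemma 2 is the usual way to prove substitutes properties of assignment problems, which go back to Shapley (1962). Storing a bit with its negation is the familiar dual-rail encoding.

*Proof of Lemma 1.* (a) Fix the day and two allocations with different served sets. The difference of their objective values is an affine function of the load factors. A movement served by only one of them has a nonzero coefficient, so the difference is almost surely nonzero. The same holds for the difference between two movements' bids for a slot. There are finitely many such comparisons.

(b) An unserved movement with a higher bid could replace $i$ and improve the objective. If $\rho_c>\Lambda\rho_d$, every bid of city $c$ exceeds every bid of city $d$. So all of $M_c$ is served whenever some movement of $M_d$ is served.

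(c) The served set depends only on the day and the products $\rho_{c(i)}\xi_i$. The total variation distance between $\xi_i$ and $(1+\tau)\xi_i$ is at most $\tau/\eta$. At most $m$ of the independent products change their distribution. ∎

*Proof of Theorem 1.* Choose $\underline w>0$ and $\overline w>\Lambda\underline w$ with two properties. Weights of at most $\Lambda\underline w$ give bids below every positive seat cost, and weights of at least $\overline w/\Lambda$ give bids above $g$.

On $[\underline w,\overline w]^k$, send each coordinate $\rho_c$ to $\rho_c+\theta-r_c(\rho)$, truncated to $[\underline w,\overline w]$. This map is continuous, so by Brouwer's theorem it has a fixed point $\rho$. At that point, $r_c<\theta$ implies $\rho_c=\overline w$, and $r_c>\theta$ implies $\rho_c=\underline w$.

Suppose that $r_c<\theta$ for some $c$. A city $d$ with $\rho_d<\overline w/\Lambda$ would have $r_d\le r_c<\theta$ by Lemma 1(b), and hence $\rho_d=\overline w$, which is absurd. So all weights are at least $\overline w/\Lambda>\underline w$. Then all seats are filled and no opportunity exceeds $\theta$. This gives $C=\sum_dm_dr_d<\theta m$, contradicting admissibility.

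Suppose that $r_c>\theta$ for some $c$. By the symmetric argument, all weights are at most $\Lambda\underline w<\overline w$. Then only seats of cost zero are used and no opportunity is below $\theta$. This gives $F\ge\sum_dm_dr_d>\theta m$, again a contradiction. ∎

*Proof of Theorem 4.* Start with an instance from Theorem 3, with $k\ge40$ cities, $D$ days and parameters $\underline v$ and $\Lambda$. We build an instance with a single day and $D$ *blocks*, one for each original day. A block has two slots of capacity one and one movement of each city. Within a block, the matrix entries are those of the corresponding day. A movement's entry for any slot outside its block is $\zeta=\underline v/(2\Lambda)$.

Let $\rho$ be $\kappa$-egalitarian for the new instance, and number the cities so that $\rho_1\ge\rho_2\ge\cdots$. All slots are filled, so the average opportunity is $2/k$. Every opportunity is therefore below $6/k<1$.

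Suppose that $\rho_2<\rho_1/\Lambda$. Then each movement of city 1 is the highest bidder for the slots of its own block. By Lemma 1(b), $r_1=1$, a contradiction. So $\rho_2\ge\rho_1/\Lambda$. Every bid of city 1 or 2 within a block is then at least $\rho_1\underline v/\Lambda>\rho_1\zeta$, and so exceeds every bid across blocks.

If an allocation makes assignments across blocks, cancel all of them. Refill each vacated slot with an unassigned movement of city 1 or 2 from that slot's block. This is possible, because a block with $h$ vacated slots has at most $2-h$ of its own movements still assigned. The objective strictly increases.

Hence ECATS solves each block separately, and every city has the same opportunity under $\rho$ in the two instances. So $\rho$ is $\kappa$-egalitarian for the original instance, and Theorem 3 applies. ∎
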